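# Arbitrarily Overcomplete Independent Component Analysis with Heavy-Tailed Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) with more sources than observed coordinates underlies both sparse coding and causal discovery with hidden variables. For non-Gaussian sources, the columns of the mixing matrix are identifiable however many there are. The efficient algorithms, however, need rank or incoherence conditions on this matrix, and without such conditions the sample complexity can be superpolynomial. We show that polynomially heavy tails remove the need for *any* condition on the mixing matrix. Suppose that each source has a tail at least as heavy as $t^{-\alpha}$ and that the bulk of the data has radius $B$. Then all columns can be recovered to accuracy $\epsilon$ in polynomial time from $\tilde O((B/\epsilon)^{2\alpha})$ samples, in every dimension and for every number of sources. The source laws may be unknown, different from one another, and without finite moments. This sample size is optimal up to logarithms, and no weaker lower bound on the tails gives polynomial sample complexity. The algorithm rests on two technical contributions: (i) a "single big jump" estimate for the logarithm of a characteristic function, which needs no regularity of the tails, and (ii) a localization argument that dispenses with separation between the columns.

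## 1 Introduction

Recovering independent signals from their linear mixtures is one of the basic problems of unsupervised learning (Comon, 1994). One observes copies of $X=\sum_{j=1}^m S_ja_j\in\mathbb R^d$, where the sources $S_j$ are independent, and seeks the columns $a_j$. In many applications the model is *overcomplete*, that is, $m>d$. Sparse coding uses more features than pixels (Olshausen and Field, 1997), and a linear causal model has an additional source for every hidden confounder (Salehkaleybar et al., 2020). Overcompleteness is no obstacle to identifiability: the directions of the non-Gaussian sources are determined by the law of $X$ for every $m$ (Eriksson and Koivunen, 2004; see also Wang and Seigal, 2026).

It is much less clear when these directions can be found efficiently. Tensor methods require the powers $a_j^{\otimes k}$ to be linearly independent, or the columns to be random, and their cost grows exponentially with $k$ (De Lathauwer et al., 2007; Goyal et al., 2014; Podosinnikova et al., 2019). In the plane, linear independence forces $k\ge m-1$. Dictionary learning algorithms assume incoherence (Arora et al., 2014), or a bound on the spectral norm that enters the exponent of the running time (Barak et al., 2015). Some restriction is unavoidable. Anderson et al. (2014) constructed noisy low-dimensional models with Poisson sources that cannot be distinguished from polynomially many samples; see also Xiao et al. (2026) on equally spaced columns.

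A second line of work concerns heavy-tailed sources. Anderson et al. (2015) gave efficient algorithms that tolerate such sources when the mixing matrix is square. Heavy tails can also be useful, because a vector of independent heavy-tailed entries is *compressible*: a few entries carry most of its norm (Gribonval et al., 2012). Large observations therefore tend to point along columns, which is the basis of methods that estimate the spectral measure or cluster the extremes (Kidmose, 2001; Janßen and Wan, 2020; Avella Medina et al., 2024).

These methods see only the sources with the heaviest tail. Consider two Cauchy sources and one Student source with three degrees of freedom, mixed in the plane. The Student source produces an observation of size $t$ with probability of order $t^{-3}$. Simultaneous jumps of the Cauchy sources do so with probability of order $t^{-2}$, and they fill every angle. Most large observations in a fixed cone around the third column are then unrelated to it.

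In this paper, we determine which lower bounds on the tails make overcomplete ICA tractable for *every* mixing matrix: exactly the polynomial ones. Our algorithm finds each column whose source exceeds the level $B/\epsilon$, up to logarithmic factors, with probability at least $p$. It uses $\tilde O(p^{-2})$ samples, reports no spurious direction, and does not need to know $m$. For $m$ sources of bounded variance with tails at least $t^{-\alpha}$, we deduce that $m^{\alpha}$ samples are necessary and sufficient at fixed accuracy, up to logarithms. To our knowledge, this is the first polynomial-time guarantee that allows an arbitrary mixing matrix together with unknown sources of different tail indices.

We use the observations themselves as candidate directions. The work lies in rejecting those created by several simultaneous jumps. For this we use the logarithm of the characteristic function, which is a sum of one ridge function per source (Yeredor, 2000; Goyal et al., 2014). The Fourier transform of such a sum lies on a union of lines. Liu (2025) exploited this fact, by searching tubes in Fourier space, to learn sums of Lipschitz ridge functions with separated directions from queries. That result does not apply here: our function is accessible only near the origin, it need not be Lipschitz, and our directions need not be separated.

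Our first technical contribution converts the tail of a source into a positive signal in a tube around its column. It combines the logarithmic series used in decompounding (Buchmann and Grübel, 2003) with truncated exponential weights, in the spirit of Foss and Korshunov (2007). Our second contribution handles the interference between nearby columns by passing to a locally heaviest source. For the lower bounds we use Poisson sources, as did Anderson et al. (2014), and conceal one source among the double jumps of two others.

## 2 Preliminaries and Technical Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$, and $X'$ for an independent copy of $X$. For unit vectors $u,v$, let $P_v=I-vv^\top$ and
$$\operatorname{dist}(u,v)=\|P_vu\|=\sqrt{1-\langle u,v\rangle^2}.$$
This is the operator norm of $uu^\top-vv^\top$, so it is a metric on directions up to sign. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

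**Characteristic functions.** The variable $Y=S-S'$ is symmetric, and its characteristic function takes values in $[0,1]$. We will need two explicit transforms. The classical formula $\int_{\mathbb R}\sin(a\xi)/\sinh(\pi\xi)\,d\xi=\tanh(a/2)$ gives, for $b\ge1$,
$$g_b(s):=e^b\tanh(b/2)\,\frac{\cosh s-1}{\cosh s+\cosh b}=e^b\int_{\mathbb R}(1-\cos s\xi)\frac{\sin b\xi}{\sinh\pi\xi}\,d\xi. \tag{1}$$
Let $\tau$ have the inverse Gaussian law with $\mathbb Ee^{-s\tau}=\exp(1-\sqrt{1+2s})$ for $s\ge-1/2$, and let $G\sim N(0,I_d)$ be independent of it. Then
$$\mathbb E\cos\langle\sqrt\tau G,x\rangle=h(\|x\|),\qquad h(y):=\exp\big(1-\sqrt{1+y^2}\big). \tag{2}$$

**Compound Poisson laws.** For a finite measure $\Lambda$ of total mass $|\Lambda|$, we write $\mathrm{CP}(\Lambda)=e^{-|\Lambda|}\sum_{n\ge0}\Lambda^{*n}/n!$. This is the law of the sum of the points of a Poisson process with intensity $\Lambda$.

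## 3 Problem Setting and the Main Results

We observe independent copies of
$$X=\sum_{j=1}^m S_ja_j+W\in\mathbb R^d. \tag{3}$$
The columns $a_j$ are arbitrary unit vectors. The sources $S_j$ are independent real random variables with arbitrary laws. The noise $W$ is an independent Gaussian vector, possibly zero. None of these objects is known, and neither is $m$. We only need a scale for the bulk of the data.

**Assumption 1.** We are given $B>0$ such that $\mathbb P(\|X-X'\|>B)\le q_0$, where $q_0>0$ is a sufficiently small absolute constant.

Every model has such a radius. It is a fixed quantile of an observable quantity, so it can be estimated from the data. In the noiseless case one can take $B=O(\sigma\sqrt m)$ when the variances are at most $\sigma^2$, and $B=O(m)$ for standard Cauchy sources.

Let us describe the algorithm. Given $p,\epsilon,\delta\in(0,1/10]$, set
$$\mu=10^{-5},\quad L=\lceil\log(1/p)\rceil,\quad K=C_2L,\quad r=\frac1{8K},\quad\theta=\frac{\epsilon}{2L},\quad\lambda=r\theta .$$
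Let $Z=(X-X')/(C_1B)$. Here $C_1,C_2$ are sufficiently large absolute integers. Denote by $\varphi$ the characteristic function of $Z$, and put $\Psi=\log\max(\varphi,1/2)$.

Let $\xi$ have density $e^{-|\xi|}/2$, independently of $(\tau,G)$. For a unit vector $v$ and $b\in\{1,\dots,L\}$, define
$$u_0=r\sqrt\tau\,P_vG,\qquad u_1=u_0+\lambda\xi v,\qquad \kappa_b(\xi)=2e^{b+|\xi|}\frac{\sin b\xi}{\sinh\pi\xi},$$
$$\mathcal L_{v,b}\psi=\mathbb E\big[\kappa_b(\xi)\big(\psi(u_0)-\psi(u_1)\big)\big],\qquad J(v,b)=\mathcal L_{v,b}\Psi. \tag{4}$$
We call $J(v,b)$ the *score* of $v$ at level $b$. Since $\sinh\pi t\ge te^t$ for $t\ge0$, we have $|\kappa_b|\le2Le^L$.

**Algorithm.** Let $n_1=\lceil Cp^{-1}\log\frac1{p\delta}\rceil$ and $n_2=\lceil CL^2p^{-2}\log\frac1{p\delta}\rceil$.

1. Draw $n_1$ copies of $Z$. The directions $Z/\|Z\|$ of the nonzero ones are the candidates.
2. Draw $n_2$ further copies, and let $\hat\varphi(u)$ be the average of $\cos\langle u,Z\rangle$ over them.
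3. For each candidate $v$ and each level $b$, compute $\hat J(v,b)$ from (4), replacing $\varphi$ by $\hat\varphi$ and the expectation by an average over $n_2$ draws of $(\xi,\tau,G)$.
4. Return the candidates with $\max_b\hat J(v,b)\ge\mu/500$.

We count arithmetic operations, evaluations of elementary functions and scalar random draws at unit cost.

**Theorem 3.1.** *Suppose that Assumption 1 holds. Call the source $j$ heavy if*
$$\mathbb P\Big(|S_j-S_j'|\ge \frac{CB\log^3(1/p)}{\epsilon}\Big)\ge p .$$
*The algorithm uses $O(p^{-2}\log^3\frac1{p\delta})$ samples and $O(d\,p^{-5}\log^7\frac1{p\delta})$ operations. With probability at least $1-\delta$:*

*(a) every returned vector is within distance $\epsilon$ of some column;*

*(b) the column of every heavy source is within distance $\epsilon$ of some returned vector.*

When all sources are heavy, the returned list is within Hausdorff distance $\epsilon$ of the set of columns. We call this *$\epsilon$-recovery*. If the columns are also more than $4\epsilon$ apart, then a maximal sublist with pairwise distances above $2\epsilon$ contains exactly one vector per column.

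Our second result shows that the tail condition and the sample size are both sharp. Let $H:[1,\infty)\to(0,1/3]$ be nonincreasing and tend to zero. We say that a model has *tail floor* $H$ if
$$\mathbb P(|S_j-S_j'|\ge t)\ge H(t)\qquad\text{for all } j \text{ and all } t\ge1 .$$
Let $N(H,B,\epsilon)$ be the least sample size with which some estimator, efficient or not, achieves $\epsilon$-recovery with probability at least $2/3$ in every model that has tail floor $H$ and satisfies Assumption 1. Put $H_\alpha(t)=t^{-\alpha}/3$.

**Theorem 3.2.** *Let $d\ge2$, $B\ge1$ and $\epsilon\le1/100$. No constant below depends on $d$.*

*(i) For every $\alpha>0$ and all $B\ge B_\alpha$,*
$$c_\alpha(B/\epsilon)^{2\alpha}\le N(H_\alpha,B,\epsilon)\le C_\alpha(B/\epsilon)^{2\alpha}\log^{6\alpha+3}(B/\epsilon).$$

*(ii) $N(H,B,\epsilon)$ is bounded by a polynomial in $B/\epsilon$ if and only if $\inf_{t\ge1}t^\alpha H(t)>0$ for some $\alpha$.*

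*(iii) Fix $\epsilon$, $\alpha>2$ and $\sigma\ge\sigma_\alpha$. Consider noiseless models with tail floor $H_\alpha$ and at most $m$ sources, each of variance at most $\sigma^2$. For large $m$, the sample complexity of $\epsilon$-recovery is $\Omega(m^\alpha)$ and $O(m^\alpha\log^{6\alpha+3}m)$.*

*All the upper bounds are attained in polynomial time by the algorithm above.*

For example, take $m$ Student sources with unknown degrees of freedom in $[1,\alpha]$, and columns in the plane separated by $1/\mathrm{poly}(m)$. All columns are recovered in time $m^{O(\alpha)}$. Tensor methods would need cumulants of order about $m$, and these do not exist.

## 4 Proof Strategy and Intermediate Results

After diagonalizing its covariance, the noise $W-W'$ becomes a sum of $d$ independent Gaussian multiples of unit vectors. We can therefore write
$$Z=\sum_{j=1}^{m+d}Y_ja_j,$$
where the $Y_j$ are independent and symmetric, with characteristic functions $\varphi_j\in[0,1]$, and are Gaussian for $j>m$. Put $q_j=\mathbb E\min(Y_j^2,1)$. We fix a sufficiently small absolute constant $q\le\mu/2000$, and then choose $q_0$ and $C_1$ by Lemma A.1 so that
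$$\textstyle\sum_jq_j\le q. \tag{5}$$

We first identify what the score measures. By (1) and (2),
$$\mathcal L_{v,b}\cos\langle\cdot,x\rangle=g_b(\lambda\langle v,x\rangle)\,h(r\|P_vx\|). \tag{6}$$
As a function of $x$, the right side vanishes at the origin, grows exponentially along the line $\mathbb Rv$ until it reaches height about $e^b$, and decays exponentially away from that line.

Write $c_j=|\langle v,a_j\rangle|$ and $s_j=\operatorname{dist}(v,a_j)$. The restriction of (6) to $\mathbb Ra_j$, and an envelope for it, are
$$f_j(t)=g_b(\lambda c_jt)\,h(rs_jt),\qquad\omega_j(t)=\exp\Big(\big[\min(\lambda c_j|t|,b)-rs_j|t|\big]_+\Big).$$
Define
$$\mathcal D_jf(t)=f(t)-\mathbb Ef(t+Y_j),\qquad I_j(v,b)=-\sum_{k=1}^K\frac{\mathcal D_j^kf_j(0)}{k}.$$
The number $I_j$ depends on source $j$ alone. The next result says that simultaneous jumps of different sources cancel in the score.

**Theorem 4.1.** *For all $v$ and $b$, we have $\big|J(v,b)-\sum_jI_j(v,b)\big|\le\mu/4000$.*

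If $Y_j$ were compound Poisson, $I_j$ would approximate the integral of $f_j$ against the jump intensity, which is nonnegative. A general source has no such intensity, and the terms with $k\ge2$ could cancel the first one. We control them through
$$w_b(t)=e^{\min(\lambda|t|,b)},\qquad M_j(b)=\mathbb E\big[w_b(Y_j);\,|Y_j|>1/\lambda\big].$$
The contribution of a single jump is measured by
$$\Omega_j(v,b)=\mathbb E\big[\omega_j(Y_j);\,\omega_j(Y_j)\ge2\big].$$

**Theorem 4.2.** *If $s_j\ge\theta$ or $M_j(b)\le e\mu$, then*
$$\Omega_j/80-q_j\le I_j\le100\,\Omega_j+200\,q_j .$$
*If $s_j\ge\theta$, then moreover $\Omega_j=0$.*

The errors are proportional to $q_j$, so (5) controls their sum whatever the number of sources.

The level $b$ must be large enough to expose a source, and small enough for Theorem 4.2 to apply to all of its neighbors. For a given source, a heavier neighbor may prevent this. We then move to that neighbor, which lowers the required level. After fewer than $L$ moves we reach a source for which a suitable level exists. An observation dominated by this source is a candidate with a high score.

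**Theorem 4.3.** *(a) If $\operatorname{dist}(v,a_j)\ge\theta$ for all $j\le m$, then $\max_bJ(v,b)\le\mu/1000$.*

*(b) Let $j$ be heavy. With probability at least $cp$, the vector $Z$ is nonzero and its direction $v$ satisfies both $\operatorname{dist}(v,a_j)\le\epsilon$ and $\max_bJ(v,b)\ge3\mu/1000$.*

Theorem 3.1 follows from this gap and Hoeffding's inequality.

**Lower bounds and an application.** To prove Theorem 3.2, we build two planar models, one of which has a column far from all the columns of the other. Jumps of that source below $B/\epsilon$ are concealed by matching moments with other columns. Larger jumps have probability $p\asymp(B/\epsilon)^{-\alpha}$. We place them at points where two other sources often jump together, so that detecting them takes $p^{-2}$ samples rather than $p^{-1}$. In Appendix C, we apply the algorithm to causal discovery with any number of hidden confounders.

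## 5 Conclusion

We showed that overcomplete ICA is solvable in polynomial time for every mixing matrix once the tails of the sources are bounded below by a power law. This condition is also necessary among tail floors, and the optimal sample size is $(B/\epsilon)^{2\alpha}$ up to logarithms.

Three limitations remain. (i) The lower bounds use sources with very different tails, so fewer samples may suffice when the laws are identical. (ii) We recover the columns but do not estimate the source laws. (iii) We have not optimized the constants or the running time, and we have not tested the algorithm empirically.

# Appendix

Section A contains three technical lemmas. Section B proves the theorems. Section C treats causal discovery.

## A Technical Lemmas

Throughout, $Q(u)=\sum_j\big(1-\varphi_j(\langle u,a_j\rangle)\big)$.

**Lemma A.1.** *For every $q>0$ there are $q_0$ and $C_1$, depending only on $q$, such that Assumption 1 implies (5).*

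*Proof.* Let $s=\sum_jq_j$. For every $x\in\mathbb R^d$,
$$\mathbb E(1-\cos\langle G,x\rangle)=1-e^{-\|x\|^2/2}\ge\tfrac13\min(\|x\|^2,1),\qquad\|1-\cos\langle G,x\rangle\|_{L^2}\le2\min(\|x\|^2,1).$$
Hence $\mathbb EQ(G)\ge s/3$, and Minkowski's inequality gives $\|Q(G)\|_{L^2}\le2s$. By the Paley–Zygmund inequality, $\mathbb P(Q(G)\ge s/6)\ge1/144$. Since each $\varphi_j$ is nonnegative, $\varphi\le e^{-Q}$. Therefore
$$\frac{1-e^{-s/6}}{144}\le\mathbb E(1-\varphi(G))=\mathbb E\big(1-e^{-\|Z\|^2/2}\big)\le q_0+C_1^{-2}.$$
This forces $s\le q$ when the right side is small enough. ∎

**Lemma A.2.** *For real $t$, we have $f_j(t)\ge0$, and $f_j(t)\ge\omega_j(t)/40$ whenever $\omega_j(t)\ge2$. Moreover, $|f_j^{(l)}(t)|\le40\,\omega_j(t)$ for $0\le l\le2K$.*

*Proof.* Nonnegativity is clear. If $\omega_j(t)\ge2$, then $s=\lambda c_j|t|$ is at least $\log2$, so $\cosh s-1=e^s(1-e^{-s})^2/2\ge e^s/8$. Also $\cosh s+\cosh b\le2e^{\max(s,b)}$ and $\tanh(b/2)\ge0.46$. Thus $g_b(s)\ge e^{\min(s,b)}/40$. Together with $h(y)\ge e^{-|y|}$, this gives the lower bound.

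For real $s,y$ with $|y|\le1/4$, we have $\operatorname{Re}\cosh(s+iy)\ge\frac12\cosh s$ and $|\cosh(s+iy)-1|\le2\cosh s$. So $g_b$ is holomorphic in a neighborhood of this strip, and
$$|g_b(s+iy)|\le4e^{\min(|s|,b)}.$$
Next take real $y$ and complex $z$ with $|z|\le1/4$. Then $|2yz+z^2|\le\frac9{16}\sqrt{1+y^2}$. So $1+(y+z)^2$ has positive real part, and its principal square root differs from $\sqrt{1+y^2}$ by at most $1$. Hence $|h(y+z)|\le e^{2-|y|}$.

Since $2K\lambda\le2Kr=1/4$, these bounds give $|f_j(t+z)|\le4e^{9/4}\omega_j(t)\le40\,\omega_j(t)$ for $|z|\le2K$. Cauchy's estimate completes the proof, because $l!\le(2K)^l$ for $l\le2K$. ∎

For a probability measure $\rho$ and a finite signed measure $D$, let $\|D\|_\rho=\|dD/d\rho\|_{L^2(\rho)}$, taken to be infinite if there is no density. It dominates the total variation norm $\|D\|_1$. It is subadditive in $D$ and multiplicative under products. By conditional Jensen, it does not increase when $D$ and $\rho$ are pushed forward by the same map, or convolved with the same probability measure.

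**Lemma A.3.** *Let $\rho$ be a probability measure on $\mathbb R$.*

*(a) If $\rho$ has the convolution factor $\mathrm{CP}(a\delta_t)$ with $0<a\le1$, then $\|\delta_t*\rho\|_\rho\le\sqrt{2/a}$.*

*(b) Suppose that $\rho$ has the convolution factor $N(0,s^2)$. Let $z_0,\dots,z_k\in[0,3]$ and $\chi_0,\dots,\chi_k$ satisfy $\sum_i\chi_iz_i^n=0$ for $0\le n<k$. Then, for $0\le y\le s$,*
$$\Big\|\sum_i\chi_i\,\delta_{yz_i}*\rho\Big\|_\rho\le C_k\,(y/s)^k\sum_i|\chi_i| .$$

*Proof.* By monotonicity under convolution, we may assume that $\rho$ equals the stated factor.

(a) If $N$ is Poisson with mean $a$, the law of $N+1$ has density $n\mapsto n/a$ with respect to the law of $N$. The second moment of this density is $1+1/a$.

(b) Rescale to $s=1$. The density of $\delta_z*\rho$ with respect to $\rho$ is $x\mapsto e^{zx-z^2/2}$, which is a smooth $L^2(\rho)$-valued function of $z\in[0,3]$. Expand it at $z=0$ to order $k-1$. The polynomial terms cancel, and the remainder gives the bound. ∎

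## B Proofs

### B.1 Proof of Theorem 4.1

Put $x_j(u)=1-\varphi_j(\langle u,a_j\rangle)\in[0,1]$ and $\Psi_K=-\sum_j\sum_{k=1}^Kx_j^k/k$. If $U$ is a sum of $l$ independent copies of $Y_j$, then $\varphi_j(\langle u,a_j\rangle)^l=\mathbb E\cos\langle u,Ua_j\rangle$. By (6), $\mathcal L_{v,b}$ maps this function to $\mathbb Ef_j(U)$. The binomial formula gives $\mathcal L_{v,b}x_j^k=\mathcal D_j^kf_j(0)$, and so $\mathcal L_{v,b}\Psi_K=\sum_jI_j$.

Where $Q\le1/2$, we have $\varphi\ge1-Q\ge1/2$. There $\Psi=\sum_j\log(1-x_j)$, and $|\Psi-\Psi_K|\le2^{-K}$. Where $Q>1/2$, we have $|\Psi-\Psi_K|\le\log2+KQ\le(K+2)Q$.

It remains to control the second region. Let $\Sigma=\sum_j\mathbb E[Y_j^2;|Y_j|\le1]\,a_ja_j^\top$. By (5), $\operatorname{tr}\Sigma\le1$ and $Q(u)\le2q+u^\top\Sigma u/2$. For $u\in\{u_0,u_1\}$,
$$\sqrt{u^\top\Sigma u}\le r\zeta,\qquad\zeta:=|\xi|+\tfrac12\tau+\tfrac12\|\Sigma^{1/2}P_vG\|^2 .$$
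By independence, $\mathbb Ee^{\zeta/2}\le2\cdot e\cdot\sqrt2$. If $Q(u)>1/2$, then $r^2\zeta^2>1/2$, which implies $\zeta>4K$ and $Q(u)\le r^2\zeta^2$. Thus
$$\mathbb E|\Psi(u)-\Psi_K(u)|\le2^{-K}+(K+2)r^2\,\mathbb E[\zeta^2;\zeta>4K]\le C2^{-K}.$$
It follows that $|J-\sum_jI_j|\le CLe^L2^{-K}$. This is at most $\mu/4000$ when $C_2$ is large enough. ∎

### B.2 Proof of Theorem 4.2

We drop the index $j$, except in $q_j$. If $s\ge\theta$, then $rs\ge\lambda$, so $\omega\equiv1$ and $\Omega=0$. In this case set $w\equiv1$. If $s<\theta$, then $\log\omega$ is $\lambda$-Lipschitz and takes values in $[0,b]$. In this case set $w=w_b$. In both cases $w$ is nondecreasing in $|y|$, and
$$\omega(t+y)\le\omega(t)\,w(y). \tag{7}$$
Put $\beta=2\,\mathbb E[\min(Y^2,1)w(Y)]$. In the first case $\beta=2q_j$, and in the second $\beta\le2eq_j+2M(b)$. Either way, $\beta\le4e\mu\le1/6400$.

Suppose that a function $F$ satisfies $|F^{(l)}|\le A\omega$ for $0\le l\le2n$, where $n\ge1$. By the symmetry of $Y$,
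$$\mathcal DF(t)=-\tfrac12\,\mathbb E\big[F(t+Y)+F(t-Y)-2F(t)\big].$$
By (7) and Taylor's formula, the bracket has absolute value at most $A\,\omega(t)w(Y)\min(Y^2,4)$. The same argument applies to the derivatives of $F$. Hence
$$|(\mathcal DF)^{(l)}|\le\beta A\,\omega\qquad\text{for }0\le l\le2n-2. \tag{8}$$
At $t=0$ there is a sharper bound, because $\omega(0)=1$. Half the bracket has absolute value at most $2A\,\omega(Y)$ when $|Y|>1$, and at most $AY^2$ when $|Y|\le1$. Therefore
$$|\mathcal DF(0)|\le A\,(2\Omega+4q_j). \tag{9}$$

Starting from Lemma A.2, apply (8) $k-1$ times and then (9). This gives
$$|\mathcal D^kf(0)|\le40\,\beta^{k-1}(2\Omega+4q_j),\qquad1\le k\le K .$$
The terms of $I$ with $k\ge2$ thus have total absolute value at most
$$40\beta(2\Omega+4q_j)\le\Omega/80+q_j/40 .$$
Since $f(0)=0$, the term with $k=1$ equals $\mathbb Ef(Y)$. It is at least $\Omega/40$ by Lemma A.2, and at most $80\Omega+160q_j$ by (9). Both inequalities follow. ∎

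### B.3 Proof of Theorem 4.3

(a) For $j\le m$, Theorem 4.2 gives $I_j\le200q_j$.

For $j>m$, the variable $Y_j$ is Gaussian. Its variance is at most $2q_j$, because $q_j\ge\frac12\min(\operatorname{Var}Y_j,1)$ and $q_j<1/2$. Both $M_j(b)$ and $\Omega_j$ are then at most
$$\mathbb E[e^{|Y_j|};|Y_j|>1]\le\mathbb E[Y_j^2e^{|Y_j|}]\le Cq_j .$$
For small $q$, Theorem 4.2 applies and gives $I_j\le Cq_j$. By (5) and Theorem 4.1, $J\le Cq+\mu/4000\le\mu/1000$.

(b) *Step 1: a locally heaviest source.* For each index $i$, let $b_i$ be the least $b\in\{1,\dots,L\}$ with $M_i(b)\ge\mu$, and let $b_i=\infty$ if there is none. We have $M_i(1)\le eq<\mu$ and $M_i(b+1)\le eM_i(b)$. So $b_i\ge2$, and
$$M_i(b)\le e\mu\qquad\text{for all }b\le\min(b_i,L). \tag{10}$$

Note that $C_1BL/\lambda=16C_1C_2BL^3/\epsilon$. If the constant in the definition of a heavy source is large enough, then $\mathbb P(|Y_j|\ge L/\lambda)\ge p$. Hence $M_j(L)\ge e^Lp\ge1$, and $b_j\le L$.

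Start at $j$. Whenever an index with a strictly smaller value of $b_i$ has its column within distance $2\theta$ of the current column, move to that index. This process stops after at most $L-2$ moves, at an index $k$ with $\operatorname{dist}(a_k,a_j)\le2\theta(L-2)$. Put $b=b_k$. By (10),
$$M_k(b)\ge\mu,\qquad M_i(b)\le e\mu\quad\text{whenever }\operatorname{dist}(a_i,a_k)\le2\theta. \tag{11}$$

*Step 2: an observation dominated by this source.* Let $p_0=\mu e^{-L}/2$. Choose a quantile $t_0$ with
$$\mathbb P(|Y_k|\ge t_0)\ge p_0\ge\mathbb P(|Y_k|>t_0).$$
By (11), $\mathbb P(|Y_k|>1/\lambda)\ge\mu e^{-b}>p_0$, so $t_0>1/\lambda$.

Let $R=Z-Y_ka_k$, which is independent of $Y_k$. Truncate its summands at $1$. The truncated summands are independent and centered, so Chebyshev's inequality gives
$$\mathbb P(\|R\|>1)\le\sum_i\mathbb P(|Y_i|>1)+\sum_i\mathbb E[Y_i^2;|Y_i|\le1]\le q .$$
The event $\{|Y_k|\ge t_0,\ \|R\|\le1\}$ thus has probability at least $p_0/2\ge cp$. On this event $Z\ne0$. Its direction $v$ satisfies $Y_kP_va_k=-P_vR$, so
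$$s_k\le1/t_0<\lambda\le\theta .$$
In particular, $\operatorname{dist}(v,a_j)\le2\theta L=\epsilon$.

*Step 3: its score.* Fix such a $v$. For $1/\lambda<|t|\le t_0$,
$$rs_k|t|\le r\le\tfrac18,\qquad\lambda|t|(1-c_k)\le\lambda t_0s_k^2\le\lambda^2\le\tfrac18 .$$
On this range, $\omega_k(t)\ge e^{-1/4}w_b(t)\ge e^{3/4}>2$. Consequently,
$$\Omega_k\ge e^{-1/4}\big(M_k(b)-e^bp_0\big)\ge\mu/3 .$$
Every column with $s_i<\theta$ is within $2\theta$ of $a_k$. By (11), Theorem 4.2 therefore applies to all indices. With Theorem 4.1 and (5), we obtain
$$J(v,b)\ge\mu/240-q-\mu/4000\ge3\mu/1000 .\qquad∎$$

### B.4 Proof of Theorem 3.1

A heavy source has $q_j\ge p$, so there are at most $1/p$ heavy sources. By Theorem 4.3(b) and a union bound, with probability at least $1-\delta/3$ each of them has a candidate within distance $\epsilon$ whose largest score is at least $3\mu/1000$.

Condition on the candidates. The integrand in (4) is bounded by $2Le^L\le CL/p$. Apply Hoeffding's inequality to each of the at most $n_1L$ pairs $(v,b)$. With probability at least $1-\delta/3$, replacing the expectation by the average changes every score by at most $\mu/4000$.

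Now condition also on the draws of $(\xi,\tau,G)$. The function $\hat\varphi$ is evaluated at no more than $2n_1n_2L$ fixed frequencies. By Hoeffding's inequality again, with probability at least $1-\delta/3$,
$$|\hat\varphi-\varphi|\le\frac{\mu}{32000\,Le^L}$$
at all of them. The map $x\mapsto\log\max(x,1/2)$ is $2$-Lipschitz, so this changes every score by at most a further $\mu/4000$.

On these events $|\hat J-J|\le\mu/2000$ throughout, and Theorem 4.3 gives (a) and (b).

The algorithm uses $2(n_1+n_2)$ observations. We use the same draws of $(\xi,\tau,G)$ for all levels, so the frequencies do not depend on $b$. The running time is then dominated by $2n_1n_2$ evaluations of $\hat\varphi$, each of cost $O(dn_2)$. ∎

### B.5 Proof of Theorem 3.2

**Upper bounds.** Suppose that $H(t)\ge c_Ht^{-\alpha}$. Put $R=B/\epsilon$ and $p=c'(R\log^3R)^{-\alpha}$, where $c'\le1/10$. Then $\log(1/p)\le C_\alpha\log(1/c')\log R$. Since $c'\log^{3\alpha}(1/c')\to0$ as $c'\to0$, we can choose $c'$, depending only on $\alpha$ and $c_H$, such that
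$$H\big(CR\log^3(1/p)\big)\ge p .$$
All sources are then heavy. Theorem 3.1 with $\delta=1/10$ gives the upper bounds in (i) and (ii). For (iii), Chebyshev's inequality lets us take $B=\max(1,\sigma\sqrt{2m/q_0})$.

**Two models.** It suffices to prove the lower bounds for $d=2$. Fix an integer $k\ge1$, a number $\gamma>0$, and $T=2^{l_0}$ with $l_0\ge1$. Constants may now depend on $k$, $\gamma$ and $H$.

Let $\nu=\sum_{l\ge1}\nu_l\delta_{2^l}$, where $\nu_l=3\big(H(2^{l-1})-H(2^l)\big)$. Then $|\nu|\le1$ and
$$\nu[2t,\infty)\le3H(t)\le\nu[t,\infty)\qquad\text{for }t\ge1. \tag{12}$$

Set $\eta=3\epsilon$, $z_0=1$, and $z_i=2+i/k$ for $1\le i\le k$. Put $x_i=(1,\eta z_i)$. Choose a nonzero solution $\chi$ of the equations $\sum_{i=0}^k\chi_iz_i^n=0$ for $0\le n<k$. Square Vandermonde matrices with distinct nodes are invertible, so every $\chi_i$ is nonzero. Normalize so that $\chi_0>0$ and $\min_i|\chi_i|=1$.

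Let $\pi_l=\pi_*2^{-\gamma|l-l_0|}$ for $l\ge1$. Choose $\pi_*$, depending only on $k$ and $\gamma$, so that $(k+2)\sum_l\pi_l\le q_0/8$. Define
$$\rho_1=\mathrm{CP}\Big(\sum_l\pi_l\delta_{2^l}\Big),\qquad\rho_2=N(0,\eta^2T^2)*\mathrm{CP}\Big(\sum_{l,i}\pi_l\delta_{\eta z_i2^l}\Big),\qquad\rho=\rho_1\otimes\rho_2 .$$
The two noiseless models $P_+$ and $P_-$ have the following sources.

- Both have a source of law $\rho_1*\mathrm{CP}(\nu)$ on the first coordinate axis, and one of law $\rho_2*\mathrm{CP}(\nu)$ on the second.
- For each $i$ with $\pm\chi_i>0$, the model $P_\pm$ has the column $x_i/\|x_i\|$. Its source is $\|x_i\|$ times a variable of law $\mathrm{CP}(|\chi_i|\nu)$.

**The models are admissible.** Every source is the sum of a $\mathrm{CP}(\nu)$ variable and an independent variable, multiplied by a factor of at least $1$. After symmetrization, the jumps of the $\mathrm{CP}(\nu)$ part have independent uniform signs. If one of them has size at least $t$, then at least one choice of its sign makes the total at least $t$ in absolute value. By (12),
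$$\mathbb P(|S-S'|\ge t)\ge\tfrac12\big(1-e^{-6H(t)}\big)\ge H(t).$$

For parts (i) and (ii), let $T$ be the largest power of two with $\eta T\le cB$, so that $T\asymp B/\epsilon$. If $c$ is small and $B$ exceeds a constant, then each of the following events has probability at most $q_0/8$:

- the Gaussian part of $X$ has norm above $B/4$;
- $\rho_1$ or $\rho_2$ has a jump;
- the remaining part of $X$ has norm above $B/4$.

For the last event, note that the remaining part is a sum of at most $k+3$ variables whose laws do not depend on $B$ or $\epsilon$, multiplied by vectors of norm at most $2$. Hence $\mathbb P(\|X\|>B/2)\le3q_0/8$, and Assumption 1 holds.

**The models are hard to distinguish.** The direction of $x_0$ is a column of $P_+$. Its distance from every column of $P_-$ is at least $\eta/(1+9\eta^2)>2\epsilon$. If $\epsilon$-recovery is possible with $N$ samples, then the returned list distinguishes the two models with probability at least $2/3$, so
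$$\|P_+^{\otimes N}-P_-^{\otimes N}\|_1\ge2/3 .$$

Let $\Lambda_\pm=\sum_{i,l}(\pm\chi_i)_+\,\nu_l\,\delta_{2^lx_i}$. These measures have equal mass, since $\sum_i\chi_i=0$. For a probability measure $\rho'$ common to both models, the path
$$P_s=\mathrm{CP}\big((1-s)\Lambda_-+s\Lambda_+\big)*\rho'*\rho,\qquad0\le s\le1,$$
joins $P_-$ to $P_+$. It is continuously differentiable in total variation. Its derivative $\dot P_s$ is obtained by replacing the factor $\rho$ with
$$D=(\Lambda_+-\Lambda_-)*\rho=\sum_l\nu_l\,(\delta_{2^l}*\rho_1)\otimes\Big(\sum_i\chi_i\,\delta_{\eta z_i2^l}*\rho_2\Big). \tag{13}$$
Thus $\|\dot P_s\|_1\le\|D\|_1$ and $\|\dot P_s\|_{P_s}\le\|D\|_\rho$.

When the latter norm is finite, the density of $\frac d{ds}P_s^{\otimes N}$ with respect to $P_s^{\otimes N}$ is a sum of $N$ independent centered copies of $d\dot P_s/dP_s$. Integrating over $s$ gives
$$\tfrac23\le\min\big(N\|D\|_1,\ \sqrt N\,\|D\|_\rho\big). \tag{14}$$

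**Part (i).** Here $\nu_l\le2^\alpha2^{-\alpha l}$. Take any $\gamma\in(0,\alpha)$ and $k>3\alpha/2$, and apply Lemma A.3 to (13). The first factor of the $l$-th term has norm at most $C2^{\gamma|l-l_0|/2}$. The second has norm at most $C2^{-k(l_0-l)}$ if $l\le l_0$, and at most $C2^{\gamma(l-l_0)/2}$ if $l>l_0$. Therefore
$$\|D\|_\rho\le CT^{-\alpha}\Big(\sum_{n\ge0}2^{n(\alpha+\gamma/2-k)}+\sum_{n\ge1}2^{-n(\alpha-\gamma)}\Big)\le CT^{-\alpha}.$$
By (14), $N\ge cT^{2\alpha}\ge c(B/\epsilon)^{2\alpha}$.

**Part (ii).** Suppose that $\inf_tt^\alpha H(t)=0$ for every $\alpha$. Fix $k$, $\gamma=1$ and $\epsilon=1/100$. There are arbitrarily large $t$ with $H(t)\le t^{-k}$. For such a $t$, take $B=t^2$. By (12), (13) and Lemma A.3(b),
$$\|D\|_1\le C\sum_l\nu_l\min(1,2^l/T)^k\le C\big((2t/T)^k+3H(t)\big)\le CB^{-k/2}.$$
By (14), $N\ge cB^{k/2}$ along an unbounded sequence of values of $B$. Since $k$ is arbitrary, no polynomial bound holds.

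**Part (iii).** It suffices to treat $\epsilon=1/100$. Take $\gamma\in(2,\alpha)$ and $k>3\alpha/2$, and let $T$ be the largest power of two with $T\le\sqrt m$.

Since $\gamma>2$, the laws $\rho_1$ and $\rho_2$ have variance at most $CT^2\le Cm$. Both are infinitely divisible. Split each into $\lfloor(m-k-1)/2\rfloor$ identically distributed summands, and add an independent $\mathrm{CP}(\nu)$ variable to every summand. Use these as the sources on the two coordinate axes.

Both models now have at most $m$ sources and tail floor $H_\alpha$. Since $\alpha>2$, the law $\mathrm{CP}(\nu)$ has finite variance, so all source variances are bounded by a constant $\sigma_\alpha^2$. In the law of $X$, only the common factor $\rho'$ has changed. Hence (14) and the estimate from part (i) still hold, and $N\ge cT^{2\alpha}\ge cm^\alpha$. ∎

## C Implications for Causal Discovery

Consider a linear acyclic structural equation model on $m$ variables with independent disturbances $E_j$, of which only the first $d$ variables are observed. The observed vector is $X=\sum_jE_jt_j$, where $t_j(i)$ is the total effect of variable $j$ on variable $i$. We count each variable as its own ancestor, and discard variables with no observed descendant.

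**Proposition C.1.** *Suppose that Assumption 1 holds with $B\ge1$, and that the sources $\|t_j\|E_j$ have tail floor $H_\alpha$. Suppose also that $|t_j(i)|\ge\Delta\|t_j\|>0$ whenever $j$ is an ancestor of an observed variable $i$. Then all ancestral relations among the observed variables can be found, with probability at least $9/10$, from $\tilde O((B/\Delta)^{2\alpha})$ samples and in time polynomial in $d$ and $B/\Delta$. The number of hidden variables is unrestricted.*

*Proof.* Run the algorithm with $\epsilon=\min(\Delta/3,1/100)$, $\delta=1/10$, and $p$ as in Section B.5. Up to sign, two unit vectors at distance at most $\epsilon$ differ in Euclidean norm by at most $\sqrt2\,\epsilon<\Delta/2$. Thresholding the absolute values of the returned coordinates at $\Delta/2$ therefore gives exactly the family of supports of the $t_j$.

We now use the support criterion of Salehkaleybar et al. (2020): $i$ is an ancestor of $i'$ if and only if every support containing $i$ also contains $i'$. Indeed, the support of $t_j$ is the set of observed descendants of $j$. The forward implication is transitivity, and the converse follows by taking the support of $t_i$. ∎
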